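# SeedWalk: Measuring and Matching the Information in a Snowball Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Link-tracing surveys replace expensive random seeds with cheap queries to neighbors. We study how many seeds this can save when estimating the mean of a node feature with values in $[0,1]$. We assume independent uniform seeds, an unknown network size, and no matching of nodes across seeds, and we require coverage on every finite undirected network. For each network and design, a convex program bounds the number of seeds from below. When nodes have distinct records, the bound is asymptotically exact as the error level tends to zero.

We then show that averaging the feature along a sufficiently long Metropolis walk from each seed matches this bound on every network, whether or not the walk mixes. With $m$ seeds and bounded degrees, $O(m)$ steps per seed give an expected interval length within an absolute constant factor of the best obtainable from a fixed number of snowball waves. This order of walk length is necessary in the worst case. Finally, no algorithm limited to a fixed number of waves uses them optimally. Each has expected length $\Omega(m^{-1/2})$ on some network where two waves allow length $O(1/m)$.

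**Index Terms**—Uncertainty quantification, snowball sampling, instance optimality, random walks, computability.

## 1 Introduction

In online platforms and hard-to-reach populations, finding a randomly chosen person is much harder than contacting the friends of someone already found. Analysts therefore draw a few seeds and follow links from them. Since friends tend to resemble each other, it is unclear how much the additional observations are worth.

Akcora et al. [1] put this problem at the center of node feature mining. They ask how much data must be queried, which features can be learned reliably, and how to attach a confidence interval to an estimate. Their GraphBoot method resamples the nodes of a snowball and stops collecting data by a Gini elbow rule. They leave the effect of homophily on general features for future work.

We answer these questions for means of bounded features, without a model of the network. Call a procedure *honest* if it has the nominal coverage on every finite network. On each individual network, we compare with the best honest procedure that uses a given sampling design, even one tailored to that network. Seeds are independent and uniform, nodes are not matched across seeds, and the error level is $\alpha\le0.05$. Our contributions are the following.

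- **The value of a seed.** A convex program $I(\theta)$ shows that ruling out a false mean $\theta$ takes at least about $\log(1/\alpha)/I(\theta)$ seeds. If node records are distinct, this is exact as $\alpha\to0$ (Theorem 1).
- **One method matches every design.** SeedWalk averages the feature along a walk of length $T$ from each of $m$ seeds. Its expected interval length is within a factor $O(\sqrt{1+mR/T})$ of that of every honest competitor with $m$ seeds (Theorem 2). Here $R$ measures how far the competing design explores. For snowballs it is bounded through neighborhood sizes, with no reference to mixing time.
- **A stopping rule with the optimal constant.** For a sufficiently large $T$ that does not depend on $\alpha$, a sequential version comes arbitrarily close to the lower bound as $\alpha\to0$ (Theorem 3).
- **The extra crawling is necessary.** For fixed $\alpha$, the factor $\sqrt{m/T}$ cannot be improved (Theorem 4). With a fixed number of waves, every honest algorithm is quadratically suboptimal in seeds on some network (Theorem 5).

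The optimality of SeedWalk concerns seeds. It generally makes more neighbor queries than its competitor, and Theorem 4 shows that this is unavoidable.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bound and analyzes the algorithms. Section 5 proves the two impossibility results, and Section 6 concludes.

## 2 Related Work

**Uncertainty in link-tracing samples.** GraphBoot [1] extends the snowball bootstrap of [2] from degrees to node features. Design-unbiased snowball estimators are developed in [3], and model-based intervals for network density in [4]. For referral sampling, Rohe [5] finds a threshold for the design effect under a Markov model. Fellows [6] shows that hidden bottlenecks make fitted bootstraps understate uncertainty. These works do not bound what every honest procedure can achieve on a given network.

**Random walks.** Metropolis crawling is a standard tool [7], as is running a chain from independent exact samples [8]. Query bounds for crawls from a single node depend on mixing or relaxation times [9], [10]. In that setting, sublinear self-stopping can be impossible [10]. Our contribution is an optimality theorem for the walk, which holds even on disconnected networks.

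**Instance optimality.** The closest result is that of Narayanan, Rozhoň, Tětek and Thorup [11]. They estimate a mean instance-optimally when each draw reveals one block of a partition. In our terms, their network is a disjoint union of equal cliques. We treat arbitrary overlapping neighborhoods, for which Theorems 4 and 5 show that optimality at equal cost fails.

**Tools.** When no links are followed, our program reduces to the empirical likelihood divergence of Honda and Takemura [12]. We use the empirical Bernstein inequality [13], confidence sequences from universal portfolios [14], [15], the sequential change-of-measure argument [16], and a variance bound of Kipnis–Varadhan type [17]. The idea of a competitor that merely verifies a guessed input appears in [11]. Theorem 5 rests on the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [18], [19].

## 3 Problem Statement and Preliminaries

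**Network.** A network $G$ is a finite simple undirected graph with node set $V$ of unknown size $N$. Each node $v$ has an ordered list of neighbors and a *record*. The record contains the feature $f(v)\in[0,1]$ and possibly other data, and different nodes may have equal records. We write
$$\langle h\rangle=\frac1N\sum_{v}h(v),\qquad \mu=\mu(G)=\langle f\rangle,\qquad L=\log(1/\alpha).$$
Throughout, $0<\alpha\le0.05$, so $L\ge4\log2$. The ball of radius $d$ about $v$ is $B_d(v)$.

**Designs and patches.** Querying a node returns its record and its list. Node names can only be compared for equality. A *design* first queries a uniform seed $s$. It then repeatedly queries a new name from a returned list, or stops. Its choices may be random and may depend on what it has seen.

The *patch* is the resulting transcript, with names numbered in order of appearance. Its law is $P_G$, and $A$ denotes the set of queried nodes. The *$d$-wave snowball* is the design with $A=B_d(s)$.

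**Honest procedures.** A procedure observes independent patches, stops after $\tau$ of them, and outputs a set $C\subseteq[0,1]$. It is *honest* if
$$\Pr\nolimits_H\{\tau<\infty,\ \mu(H)\notin C\}\le\alpha\quad\text{for every network }H.$$
The networks $H$ need not be connected. The length of an interval $C$ is $|C|$.

**Overlapping patches.** Names are not compared across patches. For a fixed number of seeds this matters only when patches meet. Indeed, given an honest procedure that does compare them, run it as if all patches were disjoint. The result is honest, as one sees by applying the original procedure to a growing number of disjoint copies of $H$. The two procedures agree unless two patches share a name.

**Metropolis walk.** At a node $u$, the walk stays put with probability $1/2$. Otherwise it proposes a uniform neighbor $v$, if there is one, and accepts with probability $\min\{1,\deg u/\deg v\}$. Its transition matrix $W$ is symmetric, has spectrum in $[0,1]$, and satisfies $W_{uv}=1/(2\max\{\deg u,\deg v\})$ on edges. Its Dirichlet form is
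$$\mathcal E(h)=\langle h\,(h-Wh)\rangle=\frac1N\sum_{\text{edges }uv}W_{uv}\,(h(u)-h(v))^2 .$$

**Reach of a design.** For $\delta\ge0$, the *reach* $R(\delta)$ of a design on $G$ is the least $R\ge0$ such that
$$\mathbb E\big[h(s)-\min\nolimits_A h\big]\le\sqrt{R\,\mathcal E(h)}+\delta\,(\max h-\min h)\quad\text{for all }h:V\to\mathbb R.\tag{1}$$
It is finite because $A$ is connected. The term in $\delta$ lets us ignore rare seeds that lie near hubs.

## 4 Seed Complexity and the SeedWalk Algorithms

**The value of a seed.** Fix a network and a design. For $\theta\in(0,1)$, call $n:V\to[0,\infty)$ *feasible* if
$$\langle nf\rangle\le\theta\quad\text{and}\quad\langle n(1-f)\rangle\le1-\theta .$$
Define
$$I(\theta)=\min_{n\text{ feasible}}\ \mathbb E\Big[-\log\min_{u\in A}n(u)\Big].\tag{2}$$
One may think of $n(u)$ as the relative frequency of nodes like $u$ in a rival population with mean $\theta$. A patch can be only as frequent there as its rarest member.

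The program is convex, and compactness gives a minimizer. Since $s\in A$ and $\langle n\rangle\le1$, the objective is at least $\langle n-1-\log n\rangle$. Hence the minimizer is positive everywhere, and $0<I(\theta)<\infty$ for $\theta\ne\mu$.

**Theorem 1 (Seed complexity).** *Fix a network $G$, a design, and $\theta\in(0,1)$ with $\theta\ne\mu$.*

*(a) If an honest procedure has $\mathbb E_G\tau<\infty$ and excludes $\theta$ with probability $p$ on $G$, then*
$$I(\theta)\,\mathbb E_G\tau\ge pL-\log2 .$$

*(b) Suppose the records of $G$ are distinct. Then*
$$I(\theta)=\inf\{\mathrm{KL}(P_G\|P_H):\mu(H)=\theta\}.$$
*Moreover, an honest procedure with the same design, tailored to $G$ and $\theta$, excludes $\theta$ almost surely on $G$ and has $\mathbb E_G\tau\le L/I(\theta)+O(1)$ as $\alpha\to0$.*

*Proof.* (a) Let $n^*$ minimize (2). For a large integer $k$, define layers $V_j=\{v:kn^*(v)\ge j\}$ for $j\ge1$. We build a network $H_k$ with a copy $(v,j)$ of each $v\in V_j$ and one spare node $v'$ for each $v\in V$. The copy $(v,j)$ has the record and the list of $v$. In that list, a neighbor $u$ is replaced by $(u,j)$ if $u\in V_j$, and by $u'$ otherwise. A spare node lists the nodes that list it.

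Over all copies, $f$ sums to at most $kN\theta$ and $1-f$ sums to at most $kN(1-\theta)$. Add isolated nodes until there are $(k+1)N$ nodes. The spare and isolated nodes can then be given a common feature in $[0,1]$ that makes $\mu(H_k)=\theta$.

A run of the design on $G$ that queries $A$ is reproduced, with the same patch, in each of the $\lfloor k\min_An^*\rfloor$ layers containing $A$. Thus every patch $\omega$ of $G$ satisfies
$$P_{H_k}(\omega)\ge P_G(\omega)\;\mathbb E_G\Big[\frac{\lfloor k\min_An^*\rfloor}{k+1}\,\Big|\,\omega\Big].$$
Jensen's inequality gives $\limsup_k\mathrm{KL}(P_G\|P_{H_k})\le I(\theta)$.

On $H_k$, the procedure stops and excludes $\theta$ with some probability $p'\le\alpha$. Wald's identity and the data processing inequality give
$$\mathbb E_G\tau\cdot\mathrm{KL}(P_G\|P_{H_k})\ge p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ge pL-\log2 .$$
Now let $k\to\infty$.

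(b) Given any network $H$, let $n(u)$ be $N$ times the fraction of its nodes that carry the record of $u$. A patch $\omega$ of $G$ determines its seed and its set $A$, because records are distinct.

For each $u\in A$, the patch displays a sequence of list positions that leads from $u$ back to the seed. So two different seeds of $H$ that can produce $\omega$ must use different nodes in the role of $u$. Therefore
$$P_H(\omega)\le P_G(\omega)\min_{u\in A}n(u).\tag{3}$$
If $\mu(H)=\theta$, then $n$ is feasible, and (3) gives $\mathrm{KL}(P_G\|P_H)\ge I(\theta)$. Together with the construction in (a), this proves the formula.

Put $e(\omega)=1/\min_An^*$ on patches of $G$, and $e=0$ on all others. The map $n\mapsto\min_An$ is concave. Optimality of $n^*$ along the segment towards a feasible $n$ therefore gives $\mathbb E_G[\min_An/\min_An^*]\le1$. By (3), $\mathbb E_He\le1$ whenever $\mu(H)=\theta$.

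Stop when the product of the observed values of $e$ reaches $1/\alpha$, and output $[0,1]\setminus\{\theta\}$. This is honest by Ville's inequality for nonnegative supermartingales. On $G$, the variable $\log e$ is bounded and has mean $I(\theta)$, so Wald's identity gives the bound on $\mathbb E_G\tau$. ∎

**Example 1.** *Let $G$ consist of disjoint cliques of size $k$, half with feature $1$ and half with feature $0$. Taking $n=1\pm2\varepsilon$ on the two halves gives $I(\frac12+\varepsilon)=O(\varepsilon^2)$ for every design. An honest interval from $m$ seeds thus has expected length $\Omega(m^{-1/2})$, uniformly in $k$. Resampling the discovered nodes independently, as GraphBoot does, gives length $O((mk)^{-1/2})$ and so cannot be honest. At the other extreme, Section 5.1 gives networks where one wave allows length $O(1/m)$.*

**The algorithm.** The procedure in Theorem 1(b) has to know $G$. The following one does not.

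```
input : number of seeds m ≥ 2; walk length T; level α.
for i = 1 to m do
    draw a uniform seed X_1;
    run the Metropolis walk X_1, ..., X_T;
    Y_i ← (f(X_1) + ... + f(X_T)) / T;
Ȳ, S² ← sample mean and unbiased sample variance of the Y_i;
w ← sqrt(2 S² log(4/α) / m) + 7 log(4/α) / (3(m − 1));
return C_walk = [Ȳ − w, Ȳ + w] ∩ [0, 1];
```
Algorithm 1: SeedWalk with a fixed number of seeds.

The walk is stationary, so the $Y_i$ are independent copies of a variable $Y\in[0,1]$ with mean $\mu$. For such variables, Maurer and Pontil [13, Theorem 4] prove $\Pr\{\mu-\bar Y>w\}\le\alpha/2$. Applying this also to $1-Y$ shows that Algorithm 1 is honest for every $T$.

**Algorithmic complexity.** Algorithm 1 makes at most $T$ queries per seed. The length $T$ needed for optimality is governed by the reach of the competing design, which we now bound.

**Lemma 1.** *Let $\Delta$ be the maximum degree of $G$.*

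*(a) If always $A\subseteq B_d(s)$, then $R(0)\le2d\Delta\max_v|B_d(v)|$.*

*(b) If always $A\subseteq B_d(s)$, then $R(\delta)\le2d\,b^2/\delta$ for $\delta>0$, where $b=\mathbb E|B_{2d}(s)|$.*

*(c) If the design is a simple random walk of $q$ steps, then $R(0)\le4\Delta q^2$.*

*Proof.* Choose a path from $s$ to a minimizer of $h$ on $A$, and let $p_{uv}$ be the probability that it uses the edge $uv$. By Cauchy–Schwarz, the left side of (1) is at most
$$\sum_{uv}p_{uv}|h(u)-h(v)|\le\Big(\mathcal E(h)\sum_{uv}\frac{Np_{uv}^2}{W_{uv}}\Big)^{1/2}.$$
For (a), use a shortest path. Then $\sum p_{uv}\le d$, $Np_{uv}\le|B_d(u)|$ and $1/W_{uv}\le2\Delta$.

For (b), discard the seeds with $|B_{2d}(s)|>b/\delta$. They have probability at most $\delta$ and account for the last term of (1). If the shortest path from a remaining seed $s$ uses $uv$, then $B_d(u)\cup B_d(v)\subseteq B_{2d}(s)$. So $1/W_{uv}\le2b/\delta$ and $Np_{uv}\le|B_{2d}(s)|$. The last sum in the display is then at most $(2b/\delta)\,db$.

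For (c), use a path contained in the walk. By induction, the walk is at a non-isolated node $u$ with probability at most $(\deg u)/N$ at each step. Hence $Np_{uv}\le2q$, while $\sum p_{uv}\le q$. ∎

**From walks to patches.** The next lemma is the main step. Any cheap reweighting of walks that moves the mean to $\theta$ yields a feasible $n$. This $n$ varies slowly along edges, so the competing design can barely detect it either.

**Lemma 2.** *Let $\rho$ be a function of the stationary walk $X_1,\dots,X_T$ with $\rho\ge\kappa>0$ and $\max\rho-\min\rho\le D$. Suppose that $\mathbb E[\rho Y]\le\theta$ and $\mathbb E[\rho(1-Y)]\le1-\theta$. Then, for every design and every $\delta\ge0$,*
$$I(\theta)\le\mathbb E[-\log\rho]+\frac1\kappa\Big(\sqrt{2R(\delta)\operatorname{Var}(\rho)/T}+\delta D\Big).$$

*Proof.* Define $n(v)=T^{-1}\sum_{i=1}^T\mathbb E[\rho\mid X_i=v]$. Each $X_i$ is uniform, so every function $g$ on $V$ satisfies
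$$\langle ng\rangle=\mathbb E[\rho\,\bar g],\qquad\text{where }\bar g=\frac1T\sum_{i}g(X_i).\tag{4}$$
Taking $g=f$ and $g=1-f$ shows that $n$ is feasible. Jensen's inequality gives $\langle-\log n\rangle\le\mathbb E[-\log\rho]$.

Now take $g=n-Wn$, which has mean zero. Expand $n$ in an orthonormal eigenbasis of $W$, with coefficients $n_k$ and eigenvalues $\lambda_k\in[0,1]$. Then
$$\mathbb E\bar g^2=\frac1{T^2}\sum_k(1-\lambda_k)^2n_k^2\sum_{i,j\le T}\lambda_k^{|i-j|}\le\frac2T\sum_k(1-\lambda_k)n_k^2=\frac{2\mathcal E(n)}T .$$
By (4), $\mathcal E(n)=\operatorname{Cov}(\rho,\bar g)\le\sqrt{2\operatorname{Var}(\rho)\mathcal E(n)/T}$. Hence $\mathcal E(n)\le2\operatorname{Var}(\rho)/T$.

Finally, $n\ge\kappa$ and $\max n-\min n\le D$. Therefore
$$-\log\min\nolimits_An\le-\log n(s)+\big(n(s)-\min\nolimits_An\big)/\kappa .$$
Take expectations and apply (1). ∎

**Theorem 2 (Optimality on every network).** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $T\ge1$ and $\alpha\le0.05$. Let $C$ be any honest interval computed from $m$ patches of any design. Then, on every network $G$,*
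$$\mathbb E_G|C_{\rm walk}|\le c_0\sqrt{1+mR/T}\;\,\mathbb E_G|C|,$$
*where $R=R(1/(10m))$ is the reach of that design on $G$.*

For $d$-wave snowballs, Lemma 1 makes the factor at most $c_0\sqrt2$ as soon as
$$T\ge\min\big\{2d\Delta\,m\max\nolimits_v|B_d(v)|,\ \ 20\,d\,b^2m^2\big\}.$$
The second bound needs only a mean neighborhood size and so allows hubs.

*Proof.* Suppose $mI(\theta)\le L/4$. By Theorem 1(a), $C$ excludes $\theta$ with probability at most $1/2$. It excludes $\mu$ with probability at most $0.05$. Hence
$$mI(\theta)\le L/4\quad\Longrightarrow\quad\mathbb E|C|\ge0.45\,|\theta-\mu|.\tag{5}$$
Put $t=\min\{1/2,\,L/(400m)\}$, $\sigma^2=\operatorname{Var}Y$ and $\lambda=(1+mR/T)^{-1/2}$. We apply (5) twice.

First let $\theta=(1-t)\mu$ if $\mu\ge1/2$, and $\theta=(1-t)\mu+t$ otherwise. The constant $n=1-t$ is feasible, so $I(\theta)\le2t$. Thus (5) applies, with $|\theta-\mu|\ge t/2$.

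Next suppose $\sigma\ge\sqrt t$. Let
$$\beta=\lambda\min\{1/2,\sqrt t/\sigma\},\qquad\rho=1+\beta(Y-\mu),\qquad\theta=\mathbb E[\rho Y]=\mu+\beta\sigma^2 .$$
Then $\rho\in[1/2,3/2]$, $\mathbb E\rho=1$ and $\theta\in(0,1)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathbb E[-\log\rho]\le\operatorname{Var}\rho\le\lambda^2t$. Also $mR\lambda^2/T\le1$. Lemma 2 now gives
$$mI(\theta)\le mt+2\sqrt{2mt}+\frac15\le\frac L{400}+\frac L{10}+\frac L{10}<\frac L4 .$$
Thus (5) applies, with $|\theta-\mu|\ge\lambda\sigma\sqrt t/2$.

If $\sigma<\sqrt t$, then $\sigma\sqrt t<t$. So in all cases
$$\mathbb E|C|\ge0.2\,\lambda\max\{\sigma\sqrt t,\,t\}.$$
On the other hand, $\mathbb ES\le\sigma$ and $|C_{\rm walk}|\le1$. Hence $\mathbb E|C_{\rm walk}|$ is at most an absolute constant times $\max\{\sigma\sqrt t,t\}$. ∎

**Stopping criterion: When have enough seeds been drawn?** Algorithm 2 applies a portfolio confidence sequence [14], [15] to the walk averages. For $a\in[0,1]$ and $\theta\in(0,1)$, let
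$$e_{a,\theta}(y)=a\,\frac y\theta+(1-a)\,\frac{1-y}{1-\theta},\qquad Z_m(\theta)=\int_0^1\prod_{i\le m}e_{a,\theta}(Y_i)\,da .$$

```
input : walk length T; level α.
C_0 ← [0, 1];
for m = 1, 2, ... do
    draw a new seed and compute Y_m as in Algorithm 1;
    C_m ← C_{m−1} without those θ in (0,1) with Z_m(θ) ≥ 1/α;
    remove 0 from C_m if Y_m > 0, and remove 1 if Y_m < 1;
    if C_m is precise enough then return C_m;
```
Algorithm 2: Sequential SeedWalk.

If $0<\mu<1$, then $Z_m(\mu)$ is a nonnegative martingale with mean one. By Ville's inequality, $\mu$ lies in every $C_m$ with probability at least $1-\alpha$. If $\mu\in\{0,1\}$, it is never removed. So Algorithm 2 is honest under every stopping rule.

**Theorem 3 (Optimal constant).** *Fix a network, a design, and $\theta\in(0,1)$ with $\theta\ne\mu$. Let $I=I(\theta)$, $\kappa=\min\{\theta,1-\theta\}$ and $0<\eta<1/4$. Suppose that*
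$$T\ge\frac{2R(\delta)}{\eta^3\kappa^2I},\qquad\text{where }\delta=\eta^2\kappa I/2 .$$
*If Algorithm 2 is left running, the first time $\tau_\theta$ at which $\theta\notin C_m$ satisfies*
$$\mathbb E\tau_\theta\le\frac{L+\log\big(1/(\kappa\eta I)\big)}{(1-4\eta)\,I}.$$

As $\alpha\to0$, this is within a factor $1/(1-4\eta)$ of the lower bound in Theorem 1(a) with $p=1$.

*Proof.* Let $e^*=e_{a^*,\theta}(Y)$, where $a^*$ maximizes $\mathbb E\log e_{a,\theta}(Y)$, and let $\Gamma$ be the maximum. The choice $a=\theta$ shows that $\Gamma\ge0$, so $e^*>0$ almost surely. We first prove that $\Gamma\ge(1-3\eta)I$.

Put $\rho_0=1/e^*$, so that $\rho_0\ge\kappa$. Optimality of $a^*$ in the directions $a=1$ and $a=0$ gives $\mathbb E[\rho_0Y]\le\theta$ and $\mathbb E[\rho_0(1-Y)]\le1-\theta$. In particular $\mathbb E\rho_0\le1$. With $\psi(x)=x-1-\log x$, it follows that $\mathbb E\psi(\rho_0)\le\Gamma$.

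The truncation $\rho=\min\{\rho_0,1/\eta\}$ satisfies the same two constraints. For $x\ge1/\eta>4$ we have $\log(\eta x)\le\eta x/\mathrm e\le\eta\psi(x)$. For $x\le1/\eta$ we have $(x-1)^2\le2\psi(x)/\eta$. Since also $\psi(\rho)\le\psi(\rho_0)$, we obtain
$$\mathbb E[-\log\rho]\le(1+\eta)\Gamma,\qquad\operatorname{Var}\rho\le2\Gamma/\eta .$$
Lemma 2 and the inequality $2\sqrt{xy}\le x+y$ give
$$I\le(1+2\eta)\Gamma+\frac{R(\delta)}{\eta^2\kappa^2T}+\frac{\delta}{\eta\kappa}\le(1+2\eta)\Gamma+\eta I .$$
Thus $\Gamma\ge(1-3\eta)I$.

The product inside $Z_m$ is a nonnegative combination of the monomials $a^j(1-a)^{m-j}$. Each has integral $1/((m+1)\binom mj)$ and maximum at most $1/\binom mj$. Hence $Z_m(\theta)\ge\exp(U_m)/(m+1)$, where $U_m=\sum_{i\le m}\log e_{a^*,\theta}(Y_i)$.

The increments of $U_m$ are at most $\log(1/\kappa)$, so $U_m\le L+\log(m/\kappa)$ for $1\le m\le\tau_\theta$. Let $x=\mathbb E\min\{\tau_\theta,k\}$. Wald's identity and Jensen's inequality give
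$$\Gamma x\le L+\log(x/\kappa)\le L+\log\frac1{\kappa\eta I}+\eta Ix .$$
Rearrange and let $k\to\infty$. ∎

## 5 Limits of Short Crawls

SeedWalk explores further than the design it matches. We now show that an optimal general-purpose method must do so, both in the number of queries and in the number of waves.

### 5.1 Expander Networks: The Walk Length Is Necessary

**Theorem 4.** *Let an honest interval procedure make at most $q$ queries in total. There are arbitrarily large 3-regular networks with distinct records on which its expected length is at least $1/(40\sqrt q)$. On each of them, for every $m$, some honest one-wave procedure with $m$ seeds has length at most $c_1L/m$, where $c_1$ is an absolute constant.*

Here $R(0)\le24$ by Lemma 1. Taking $q=mT$ shows that, for fixed $\alpha$, no method improves the dependence on $m/T$ in Theorem 2.

*Proof.* There is a constant $\gamma_0\in(0,1]$ and there are arbitrarily large 3-regular graphs in which every set $U$ contains at least $\gamma_0\min\{|U|,N-|U|\}$ nodes with a neighbor outside $U$ [20]. Give node $i$ of such a graph the record $(i,f(i))$.

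Fix any $f$, and let $H$ be any network. Define $n$ as in (3), and let $n_0$ be a median of $n$. Applying expansion to the level sets of $n$ gives
$$\mathbb E\big[n(s)-\min\nolimits_{B_1(s)}n\big]\ge\gamma_0\langle|n-n_0|\rangle .$$
A fraction $1-\langle n\rangle$ of $H$ has records absent from $G$. Also $\langle n(f-\mu)\rangle=\langle(n-n_0)(f-\mu)\rangle$. Therefore
$$|\mu(H)-\mu|\le\langle|n-n_0|\rangle+1-\langle n\rangle .$$
By (3), a one-wave patch of $H$ is a patch of $G$ with probability at most $\mathbb E\min_{B_1(s)}n\le1-\gamma_0|\mu(H)-\mu|$. So it is honest to output $\mu\pm L/(\gamma_0m)$ when all $m$ patches occur in $G$, and $[0,1]$ otherwise.

Now draw the features as independent Bernoulli variables with mean $1/2$ or $1/2+\varepsilon$, where $\varepsilon=1/(10\sqrt q)$. The given procedure sees at most $q$ of them. Its two output laws have divergence at most $4q\varepsilon^2$, and hence total variation distance below $0.15$.

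For large $N$, the network mean is within $\varepsilon/4$ of the Bernoulli mean with probability at least $0.99$. So under the first law, with probability above $1/2$, the interval contains both a point at most $1/2+\varepsilon/4$ and a point at least $1/2+3\varepsilon/4$. Its expected length is therefore at least $\varepsilon/4$ for some $f$. ∎

### 5.2 Fixed Number of Waves: No Algorithm Is Optimal

The network in Theorem 4 depends on the budget. One could still hope for an algorithm that uses $d$ waves optimally on each fixed network as $m\to\infty$. In this subsection, features are binary and records are finite strings. An *algorithm* may toss coins, halts almost surely, and returns an interval with rational endpoints.

**Theorem 5 (Optimal snowball inference is not computable).** *Fix $d\ge1$ and $\alpha\le0.05$. Suppose an algorithm computes, for every $m$, an honest interval from $m$ patches of the $d$-wave snowball. Then there are a network $G$ and constants $c,c'>0$, all depending on the algorithm, such that for every $m$:*

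*(a) the algorithm's expected length on $G$ is at least $c/\sqrt m$;*

*(b) another honest algorithm, using $m$ seeds and two waves, has length at most $c'/m$ on $G$.*

Taking disjoint copies makes $G$ arbitrarily large. We use the following result, which combines [18, Theorem 7.3] with [19, Theorem 1.1] after merging the challenges of a subgroup test into one. An *action* of an alphabet on a set assigns a permutation to each letter. Words in the letters and their inverses act on the right.

**Fact.** *From a Turing machine $M$ one can compute a finite alphabet $\Sigma$, a finite set $\mathcal K$ of words, and a family $\mathcal P$ of subsets of $\mathcal K$ with the following properties. Say that a point $x$ of an action passes if $\{w\in\mathcal K:xw=x\}\in\mathcal P$. If $M$ halts, there is a nonempty finite action in which every point passes. If $M$ does not halt, there is $\gamma>0$ such that at least a fraction $\gamma$ of the points fail in every finite action.*

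We may take all words to be nonempty, by writing $gg^{-1}$ for the empty word. The idea of the proof is to build a network whose mean depends on whether a certain long path closes up. No single snowball can see this, and the test forces closure exactly when $M$ does not halt.

*Proof of Theorem 5.* Fix a machine $M$. Until Step 5 we assume $\mathcal P\ne\emptyset$. Constants in $O(\cdot)$ may depend on $M$ and $d$.

**Step 1: Replacing the test by equations.** Add letters $J$ and $t_{w,i}$, for $w\in\mathcal K$ and $i\in\{1,2,3\}$. A *claim* $\xi$ consists of a set $P\in\mathcal P$ and an index $i(w)$ for each $w\in\mathcal K\setminus P$. Its word set $\mathcal W_\xi$ contains:

- every word of $P$;
- the word $JgJ^{-1}g^{-1}$ for every $g\in\Sigma$;
- the words $t$ and $wtJ^{-1}w^{-1}$, with $t=t_{w,i(w)}$, for every $w\in\mathcal K\setminus P$.

A point *satisfies* $\xi$ if every word of $\mathcal W_\xi$ fixes it. The last two words say that $xt=x$ and $xwt=xwJ$. If also $xJ\ne x$, they force $xw\ne x$. So a point that satisfies a claim and is moved by $J$ passes the test. We record two consequences.

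*(i) If $M$ halts, there is a nonempty finite action in which every point satisfies a claim and $J$ is an involution without fixed points.*

Take a passing action on $X_0$. Let $\Sigma$ act on the first coordinate of $X_0\times\{0,1\}$, and let $J$ flip the second. For each $w\in\mathcal K$, color $X_0$ with three colors so that $x$ and $xw$ get different colors whenever they are distinct. Let $t_{w,i}$ flip the second coordinate exactly on color $i$. A point over $x$ then satisfies the claim in which $P=\{w\in\mathcal K:xw=x\}$ and $i(w)$ is the color of $xw$.

*(ii) If $M$ does not halt, and all but $k$ points of a finite action satisfy a claim, then $J$ moves $O(k)$ points.*

Let $Z$ be the set moved by $J$. If $x\in Z$ satisfies a claim, then $xJg=xgJ$, so $xg\in Z$ for every $g\in\Sigma$. Each such $g$ thus becomes a permutation of $Z$ after changing at most $k$ values. In the resulting action on $Z$, all but $O(k)$ points pass. The Fact gives $\gamma|Z|=O(k)$.

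**Step 2: The networks.** Put $r=d+1$, $\ell=10r$ and $\mathcal W=\bigcup_\xi\mathcal W_\xi$. We first build a base graph $\mathcal B$. Start with one oriented cycle of length $\ell$ for each letter, the cycles sharing a single node $o$. Mark one edge of each cycle with its letter, read as the inverse when traversed backwards. A word $w$ traces a closed walk $\pi_w(0),\dots,\pi_w(\ell|w|)$ from $o$.

For each $w\in\mathcal W\cup\{J\}$, attach a *cylinder* with nodes $(w,i,j)$, where $i$ is taken modulo $\ell|w|$ and $1\le j\le\ell$. Join $(w,i,j)$ to $(w,i+1,j)$ by an edge bearing the same mark, if any, as the step from $\pi_w(i)$ to $\pi_w(i+1)$. Join it to $(w,i,j-1)$ by an unmarked edge, where $(w,i,0)$ means $\pi_w(i)$. The path $i=0$ is the *spine* and the cycle $j=\ell$ is the *rim*.

Let $F$ consist of $o$ and the spines and rims of the words in $\mathcal W$. Define $F_\xi\subseteq F$ in the same way from $\mathcal W_\xi$. Split the rim of $J$ into a first and a second *arc*, each of $\ell/2$ consecutive nodes.

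The *value* of a walk is the product of its marks in the free group. Collapsing each $(w,i,j)$ to $\pi_w(i)$ preserves values and does not lengthen walks. The original cycles have length $\ell$, so:

(A) A walk of length less than $\ell$ whose ends collapse to the same node has trivial value.

An action on $X$ defines a *lift* of $\mathcal B$ with nodes $(a,x)$. An edge from $a$ to $b$ of value $g$ joins $(a,x)$ to $(b,xg)$. For $a\in F$, consider the path that goes from $o$ up the spine and then forward along the rim until it reaches $a$. Let $\phi_x(a)$ be the end of its lift from $(o,x)$. The sets $\phi_x(F)$ partition the nodes above $F$.

Suppose that each $x\in X$ satisfies a claim $\xi(x)$. We *decorate* the lift as follows.

- Add a node $c_x$ adjacent to all of $A_x=\phi_x(F_{\xi(x)})$.
- Give each lifted arc a bit.
- The initial node of a lifted first arc has feature $1$ if its bit differs from that of the preceding arc.
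- The initial node of a lifted second arc has feature $1$ if its bit equals that of the preceding arc.
- All other features are $0$.

Besides the feature, the record of $(a,x)$ holds its *type* $a$ and its bit, if any. The record of $c_x$ holds $\xi(x)$. Lists are sorted by type, with $c_x$ last. There are $\nu=|\mathcal B|+1$ nodes per point of $X$.

The one-point action satisfies every claim. Let $G_M$ be the disjoint union of its decorated lifts, over all claims and all four choices of bits. Each component has exactly one node of feature $1$, so $\mu(G_M)=1/\nu$. The network $G_M$ is computable from $M$.

If $M$ halts, let $H_M$ be a decorated lift of the action in (i). Every lifted rim of $J$ is then a cycle of four arcs. Give them the bits $0,0,1,1$, starting with a first arc. All four initial nodes have feature $1$, so $\mu(H_M)=2/\nu$.

**Step 3: Every $d$-wave patch of $H_M$ occurs in $G_M$.** A patch is determined by the ball of radius $r$ with its records, so it suffices to match these balls. We first show:

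(B) If $a\in F_{\xi(x)}$ and $b\in F$, every walk from $a$ to $b$ of length at most $4r+1$ lifts to a walk from $\phi_x(a)$ to $\phi_x(b)$.

If neither end lies on a rim, both collapse to $o$, and (A) applies. If an end lies on the rim of $w$, the walk is too short to leave that cylinder, so $w\in\mathcal W_{\xi(x)}$. Close the walk at $o$ using the paths that define $\phi_x(a)$ and $\phi_x(b)$. Its value is then a power of $w$, which fixes $x$. This proves (B).

Let $v$ be a node of $H_M$. Distances to the sets $A_x$ are measured in the undecorated lift.

*Case 1: $v=c_x$, or $v$ is within distance $r$ of some $A_x$.* Let $U$ be the $2r$-neighborhood of $A_x$. By (B), $U$ meets no $A_y$ with $y\ne x$. So the ball about $v$ lies in $U\cup\{c_x\}$.

Suppose two nodes of $U$ have equal or adjacent types. Their paths to $A_x$ project to a single walk of length at most $4r+1$ with both ends in $F_{\xi(x)}$. By (B) and uniqueness of lifts, the two nodes are themselves equal or adjacent, respectively. Hence $U$ projects isomorphically onto the $2r$-neighborhood of $F_{\xi(x)}$. That neighborhood misses the rim of $J$. The ball therefore occurs in any component of $G_M$ with claim $\xi(x)$.

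*Case 2: $v$ is a node of the lift farther than $r$ from every $A_x$.* By (A), its ball projects isomorphically onto a ball of $\mathcal B$. If the ball contains a node $\phi_x(b)$, take $\xi=\xi(x)$. The projected ball then misses $F_\xi$, since otherwise (B) would put $v$ within distance $r$ of $A_x$. If the ball contains no such node, the projected ball misses $F$, and we take any $\xi$.

The ball meets the lifted rims of $J$ inside a single path of at most $2r+1$ nodes. This path and the node before it meet at most two consecutive arcs. The component of $G_M$ with claim $\xi$ and the same bits on those arcs contains a copy of the ball.

**Step 4: If $M$ does not halt, two waves certify the mean.** Let $H$ be any network. Call a node *regular* if its two-wave patch occurs in $G_M$, and let $k$ be the number of irregular nodes. We show that
$$|\mu(H)-1/\nu|=O(k/|H|).\tag{6}$$

Regular nodes and their neighbors have bounded degree. So only $O(k)$ nodes lie within any fixed distance of an irregular node. Call a node *deep* if all nodes within distance $2|\mathcal B|$ of it are regular.

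A regular node of type $a$ has exactly one neighbor of each type adjacent to $a$ in $\mathcal B$. Thus walks in $\mathcal B$ lift uniquely and reversibly through regular nodes. Each square of a cylinder lifts to a closed square, because a two-wave patch displays it.

Let $X$ be the set of nodes of type $o$. Following the cycle of a letter through regular nodes gives a partial injection of $X$, which we extend to a permutation. For deep $x\in X$ and $w\in\mathcal W\cup\{J\}$, the lift of $\pi_w$ from $x$ ends at $xw$.

Consider the walk that goes up the spine of $w$, around the rim, and back down. It can be turned into $\pi_w$ by moving across one square at a time and deleting backtracks. These moves do not change the end of the lift. Consequently, the lifted rim of $w$ above a deep $x$ closes after one turn if and only if $xw=x$.

A deep $x\in X$ has a unique neighbor whose record holds a claim $\xi$. That neighbor is regular, so its own neighbors form a copy of $F_\xi$ with closed rims and with $x$ in the role of $o$. Hence $x$ satisfies $\xi$. By (ii), $J$ moves only $O(k)$ points of $X$.

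Now let $x\in X$ be deep, with $xJ=x$. The rim of $J$ above $x$ is a cycle of two arcs. Regularity forces constant bits along each arc and enforces the feature rule. So exactly one node of this cycle has feature $1$.

For each $a\in\mathcal B$, fix a simple path from $o$ to $a$, using the spine and the rim when $a$ is on the rim of $J$. The ends of the lifts of these paths from $x$, together with the claim node of $x$, form a set of $\nu$ nodes with total feature $1$. By reversibility, these sets are disjoint and cover all but $O(k)$ nodes of $H$. This proves (6).

Choose a large rational $c'$. Output the interval of length $c'/m$ centered at $1/\nu$ if all $m$ seeds are regular, and $[0,1]$ otherwise. If the short interval misses $\mu(H)$, then (6) gives $k/|H|\ge L/m$. In that case all seeds are regular with probability at most $\alpha$. This algorithm is honest, and it satisfies (b) on $G_M$.

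**Step 5: The given algorithm fails for some $M$.** Let $N_0=|G_M|$ and $\varepsilon_m=1/(4\lceil\sqrt{mN_0}\,\rceil)$. Suppose $M$ halts, and let $P$ and $Q$ be the $d$-wave patch laws of $G_M$ and $H_M$. A suitable disjoint union of copies of the two networks has patch law $(1-\varepsilon_m)P+\varepsilon_mQ$ and mean $(1+\varepsilon_m)/\nu$.

By Step 3, $P\ge1/N_0$ on the support of $Q$. So the $\chi^2$-divergence of the mixture from $P$ is at most $\varepsilon_m^2N_0\le1/(16m)$. By Pinsker's inequality, the two laws of $m$ patches are within $0.18$ in total variation. On $G_M$, the algorithm's interval therefore contains both means with probability at least $1-2\alpha-0.18>1/2$.

Let $\mathcal S$ be the set of machines for which either $\mathcal P=\emptyset$, or
$$\Pr\nolimits_{G_M}\{|C|<\varepsilon_m/\nu\}>1/2\quad\text{for some }m .$$
This probability can be approximated from below by simulation, so $\mathcal S$ is recursively enumerable. By the preceding paragraph and the Fact, $\mathcal S$ contains no halting machine.

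The set of non-halting machines is not recursively enumerable, so some non-halting $M$ lies outside $\mathcal S$. On $G=G_M$, the algorithm has expected length at least $\varepsilon_m/(2\nu)$ for every $m$. This is (a), and Step 4 gives (b). ∎

**The obstruction is computational.** A rule that need not be computable does adapt, using $2m$ seeds and the same $d$ waves. Enumerate the networks as $G_1,G_2,\dots$. Use $m$ patches to select the first $G_j$ with $j\le m$ whose patch law is within $m^{-1/3}$ of the empirical law in total variation. If there is none, output $[0,1]$. Otherwise, apply to the other $m$ patches an honest procedure whose expected length on $G_j$ is within $m^{-2}$ of the infimum.

This rule is honest because the two halves of the sample are independent. On a fixed network, Hoeffding's inequality shows that it selects the true patch law except with probability $o(1/m)$. Its expected length is thus at most the $m$-seed optimum plus $o(1/m)$.

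## 6 Conclusion

For means of bounded features and uniform seeds, the program (2) limits what any honest analysis of a link-tracing design can extract from a seed. A sufficiently long Metropolis walk matches that limit on every network, whatever its homophily or mixing time. The walk length affects only the precision of the interval and never its coverage. Some additional crawling is unavoidable, and no algorithm confined to a fixed number of waves is optimal on all networks.

We have not optimized the constant in Theorem 2 or evaluated the method on data. Nonuniform seeds, unbounded features such as degree, and samples large enough for patches to overlap lie outside our results.
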